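# INSTANCE-OPTIMAL BRANCHED META-ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Branched meta-rollouts extend real histories for $k$ steps with a learned meta-model. Their known performance guarantee adds a policy-shift term to a model-error term, and it worsens as $k$ grows. We choose the branching point from the likelihood ratio of the current and data-collection meta-policies, reading $c\ge1$ real episodes per rollout on average. With the same definition of model error $\epsilon_m$, the resulting discrepancy is always at most half of the known one, and it never increases with $k$. We also prove a matching local minimax lower bound. For every environment, pair of meta-policies, discount factor, $\epsilon_m$, $c$ and $k$, no rollout scheme improves our guarantee by more than a factor of 15. None improves it at all when $c\ge1/\epsilon_m$. For Gaussian meta-policies with small errors, the optimal discrepancy multiplies the two errors instead of adding them.

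## 1 INTRODUCTION

In meta-reinforcement learning (meta-RL), an agent infers a hidden and possibly changing task from its history. Model-based methods save real interaction by training a history-dependent policy, the **meta-policy**, on data generated by a history-dependent predictor, the **meta-model**. Because the meta-model is inaccurate, the return measured on this data differs from the true return.

Hiraoka et al. (2021), building on Janner et al. (2019), bounded this difference for rollouts that branch from real histories. Their main result (their Theorem 2) has a term of order $\epsilon_\pi/(1-\gamma)^2$, where $\epsilon_\pi$ is the policy shift, even if the meta-model is perfect. It has a term in $\epsilon_m$ even if the policy has not changed. *Both terms arise because the branching point is chosen without looking at the logged actions.* In this paper, we determine the best guarantee available when that choice is free.

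Sections 2 and 3 cover earlier work and notation. Section 4 formulates general rollout schemes and introduces the **residual meta-rollout**. Section 5 gives its guarantee and the lower bound, and Section 6 applies the guarantee to policy optimization. Proofs are in the appendix.

Our contributions are as follows. **Guarantee:** We prove a bound that charges model error only on the part of the current policy's history distribution that $c$ real episodes fail to cover (Theorem 1). **Optimality:** We show that this bound is optimal up to a universal constant for each instance and each finite amount of real data (Theorem 2). **Rates:** For Gaussian meta-policies with a shared covariance, small errors, $c=1$ and $H=1/(1-\gamma)$, the optimal discrepancy has order

$$
r_{\max}\,\gamma\,\epsilon_\pi H^{3/2}\Big(\gamma^k+H\epsilon_m\sqrt{\log(1/(H\epsilon_m))}\Big).
$$

For an arbitrary meta-model it decays as a power of $c$, and we find the exact exponent (Corollary 2).

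Our rollout needs the action probabilities of the data-collection policy, which the original rollout does not use. Proposition 1 shows that this requirement cannot be dropped.

## 2 RELATED WORK

**Performance guarantees in model-based RL:** Branched rollouts have also been analysed with backward models (Lai et al., 2020), geometric lengths (Fan & Ramadge, 2021) and uncertainty-based termination (Frauenknecht et al., 2024). Fröhlich et al. (2022) correct model predictions with logged transitions and bound the on-policy error under Lipschitz assumptions. Luo et al. (2019) and Ariq & Ahmad (2026) give bounds suited to comparing nearby policies. For full rollouts under a uniform model error, Lobel & Parr (2024) obtained the tight simulation lemma by tracking overlaps of distributions. We use overlaps too, and Corollary 1 improves on their bound by using real data.

**Off-policy evaluation:** Products of errors are familiar from doubly robust estimation (Jiang & Li, 2016). In contextual bandits, SWITCH (Wang et al., 2017) and CAB (Su et al., 2019) use a model where importance weights are large. Our division into covered and uncovered mass is a sequential form of that idea. Those methods return weighted estimates, whereas a rollout scheme must return unweighted training data. Rejection sampling, without a model, was applied to whole episodes by Mandel et al. (2016) and analysed under a sample budget by Block & Polyanskiy (2023).

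**Couplings:** For $c=1$, our branching rule is a maximal agreement coupling (Völlering, 2016). Its backward acceptance pass and residual distribution come from speculative decoding (Leviathan et al., 2023), specifically the greedy block verification of Sun et al. (2025). Lin et al. (2026) extend that method to several drafts. We do not claim the coupling as new. Our contributions are the return guarantee under an average, off-policy model error and the matching lower bound.

## 3 PRELIMINARIES

**Meta-RL as a decision process on histories:** The task is part of the hidden state of a partially observable Markov decision process (POMDP). Write $h_t=(o_0,a_0,\dots,o_t)$ and $x_t=(h_t,a_t)$. Integrating out the hidden state gives a kernel $p(o_{t+1}|x_t)$ and a reward $r(x_t)$ (Silver & Veness, 2010). Conversely, any such pair defines a POMDP whose hidden state is the history.

Observation and action spaces are standard Borel, and $\gamma\in(0,1)$. As in the main theorem of Hiraoka et al., rewards are evaluated exactly and $|r|\le r_{\max}$ on all histories.

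Let $\pi$ be the current meta-policy, $\mu$ the data-collection meta-policy and $q$ the meta-model. Both policies have densities with respect to a $\sigma$-finite measure $\nu$ on actions. Let $P_t^\pi$ and $P_t^\mu$ be the laws of $x_t$ in the real environment. The true return is $J=\sum_t\gamma^t\int r\,dP^\pi_t$.

**Definition 1.** *With $\delta(x)=D_{TV}(p(\cdot|x),q(\cdot|x))$, set*

$$
\epsilon_m=\sup_t\int\delta\,dP_t^\mu,\qquad \bar\epsilon_m=\sup_x\delta(x),\qquad \epsilon_\pi=\sup_hD_{TV}(\pi(\cdot|h),\mu(\cdot|h)).
$$

**The existing guarantee:** In the rollout of Hiraoka et al., the sample at time $t\ge1$ is a real history followed by $j$ model steps, with $j$ uniform on $\{1,\dots,\min(t,k)\}$. Their Theorem 2 states that $J$ is at least the return on these samples minus a discrepancy. Written as a series, that discrepancy is

$$
C_{\rm old}=r_{\max}\Big\{\frac{2(1+\gamma^2)\epsilon_\pi}{(1-\gamma)^2}+(\epsilon_\pi+\epsilon_m)\sum_{t\ge1}\gamma^t\big(\min(t,k)+1\big)\Big\}.\tag{1}
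$$

**Likelihoods:** Let $\Pi(h_t)=\prod_{i<t}\pi(a_i|h_i)$, $M(h_t)=\prod_{i<t}\mu(a_i|h_i)$ and $L=\Pi/M$. At $x_t$, the products also include $i=t$. Let $\lambda$ be the measure on histories, or on history-action pairs, generated by the law of $o_0$, by $\nu$ and by $p$. Then $P_t^\pi=\Pi\lambda$ and $P_t^\mu=M\lambda$. Evaluating $\Pi$ and $M$ does not require $p$.

## 4 FORMULATING ROLLOUT SCHEMES WITH A REAL-DATA BUDGET

To ask whether a guarantee is optimal, we need a class of competitors.

**Definition 2.** *A **rollout scheme** is a randomized procedure that is given $\pi$, $\mu$ and $q$, but not $r$. It reads independent real episodes of $\mu$ one at a time, stops, and outputs a history-action pair $\hat x_t$ for each $t\ge0$. Its return is $\hat J=\sum_t\gamma^t\,\mathbb E\,r(\hat x_t)$.*

- *It has **budget** $c\ge1$ if it reads at most $c$ episodes in expectation, in every environment.*
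- *It has **depth** $k\in\{1,2,\dots,\infty\}$ if, for each $t>k$, the prefix $h_{t-k}$ of $\hat x_t$ is a prefix of an episode that it read.*

The rollout of Hiraoka et al. has budget 1 and depth $k$. Full model rollouts have depth $\infty$, and we set $\gamma^\infty=0$.

Algorithm 1 defines our scheme. After branching, it follows the **residual policy**

$$
\pi_{\rm res}(a|h)=\frac{\big(\Pi(h)\pi(a|h)-cM(h)\mu(a|h)\big)_+}{Z(h)},\tag{2}
$$

where $Z(h)$ is the normalizing constant. If $Z(h)=0$, we use $\pi$.

---

**Algorithm 1** Residual meta-rollout with budget $c$ and depth $k$

1. Read a real episode. Along it, compute
$$
w_t=\min\{1,L(h_t)/c\},\qquad \bar w_t=\int\min\{\mu(a|h_t),\,L(h_t)\pi(a|h_t)/c\}\,\nu(da).
$$
2. Set $\rho_t=(1-w_t)/(1-\bar w_t)$, with $0/0=1$. With $w_\infty=\lim_tw_t$, set
$$
g_t=1-(1-w_\infty)\prod_{s\ge t}\rho_s .
$$
3. Draw $V$ uniformly from $(0,1)$. If $V>g_0$, discard the episode and return to line 1.
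4. Set $\tau=\sup\{t:V\le g_t\}$. Keep the real history $h_\tau$, or the whole episode if $\tau=\infty$.
5. Continue from $h_\tau$ with $\pi_{\rm res}$ and $q$ up to $x_{\tau+k}$.
6. For $t\le\tau+k$, output the time-$t$ pair of this trajectory. For $t>\tau+k$, output the logged pair $x_t$.

---

Lemma 1 in the appendix shows that the limits exist and that the expected number of episodes read is exactly $c$. For $c=1$, no episode is discarded.

## 5 PERFORMANCE GUARANTEES OF RESIDUAL META-ROLLOUTS

We state the guarantee in Section 5.1, its optimality in Section 5.2 and its form for Gaussian meta-policies in Section 5.3.

### 5.1 PERFORMANCE GUARANTEE IN THE GENERAL CASE

**Definition 3.** *The **uncovered measure** at time $t$ is $u_t=(\Pi-cM)_+\lambda=(P_t^\pi-cP_t^\mu)_+$. Its total mass is $U_t$. Set*

$$
W=\sum_{t\ge0}\gamma^{t+1}U_t,\qquad G_t(\eta)=\max\Big\{\int f\,du_t:\ 0\le f\le1,\ \int f\,dP_t^\mu\le\eta\Big\}.
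$$

Thus $G_t(\eta)$ is the largest uncovered mass that can lie on an event of probability at most $\eta$ under the data. By the Neyman–Pearson lemma, the maximum is attained by a function of $L$ that vanishes where $\Pi\le cM$. In particular, $U_t$ and $G_t$ depend only on the laws of $L$ under the two policies.

**Theorem 1.** *For every $c\ge1$ and every $k$, Algorithm 1 satisfies*

$$
|J-\hat J|\le C:=2r_{\max}\min\{W,\ \gamma^kW+K\}.\tag{3}
$$

*Here $K$ may be taken to be*

$$
K_n=\frac1{1-\gamma^n}\sum_{t\ge0}\gamma^{t+1}G_t(n\epsilon_m)\quad\text{for any integer }n\ge1,\qquad\text{or}\qquad K_{\sup}=\frac{\bar\epsilon_m}{1-\gamma+\gamma\bar\epsilon_m}\,W.
$$

The term $\gamma^kW$ is the cost of limiting the depth, and $K$ is the cost of model error. The main case is $K_n$, which uses only the average error on the data, as (1) does. The case $K_{\sup}$ permits a comparison with the simulation lemma.

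**Corollary 1.** *We have*

$$
W\le\frac{\gamma\epsilon_\pi}{(1-\gamma)(1-\gamma+\gamma\epsilon_\pi)}.
$$

*Hence $C\le C_{\rm old}/2$ for all parameter values, already at $c=1$. For $k=\infty$ and $K=K_{\sup}$, the bound $C$ is at most the tight full-rollout bound of Lobel & Parr (2024),*

$$
\frac{2r_{\max}\gamma\bar\epsilon_m}{(1-\gamma)(1-\gamma+\gamma\bar\epsilon_m)},
$$

*multiplied by $(1-\gamma)W/\gamma$. This factor is less than 1 whenever $\epsilon_\pi<1$.*

### 5.2 OPTIMALITY OF THE PERFORMANCE GUARANTEE

A scheme of unlimited depth could have one particular environment built into it. An instance-wise lower bound must therefore allow some variation of the environment. We allow only the following.

**Definition 4.** *A **labelled copy** of $p$ is an environment whose observations are pairs $(o,\text{label})$. Given the labelled past, the next $o$ has law $p(\cdot|x)$, where $x$ is the past with labels removed. Both policies ignore the labels.*

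Labelling leaves $\epsilon_\pi$, $U_t$ and $G_t$ unchanged. Algorithm 1 therefore has the same guarantee in every labelled copy.

**Theorem 2.** *Fix any $p,\pi,\mu,\gamma,c,k$ and $\epsilon\in[0,1]$. Let $C$ be the bound (3) with $K=K_n$, $n=\lfloor1/(1-\gamma)\rfloor$ and $\epsilon_m=\epsilon$. For every rollout scheme with budget $c$ and depth $k$, the following hold.*

*(a) There are a labelled copy of $p$, a meta-model with $\epsilon_m\le\epsilon$ and a reward bounded by $r_{\max}$ for which*

$$
J\le\hat J-C/15 .
$$

*(b) If $\epsilon\ge1/c$, then (a) holds with $C$ in place of $C/15$, and $C=2r_{\max}W$.*

*(c) Statement (a) also holds with $\bar\epsilon_m$, $K_{\sup}$ and $e+1$ in place of $\epsilon_m$, $K_n$ and $15$.*

The competing scheme may know $p$ and $\epsilon$, and it may be biased even when the meta-model is exact. Algorithm 1 uses neither $p$, $\epsilon$ nor $\gamma$.

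If $\epsilon_\pi=\bar\epsilon_m=\epsilon$ and $k=\infty$, Corollary 1 gives a discrepancy of order $\epsilon^2$ at fixed $\gamma$. The next result shows that this is impossible without access to $\mu$. In particular, no sharper analysis of the original rollout can achieve it.

**Proposition 1.** *Let $\epsilon\in(0,1)$ be rational. Consider a rollout scheme that is not given $\mu$ and reads at most a fixed number $N$ of episodes. There is an instance with $\epsilon_\pi=\bar\epsilon_m=\epsilon$ on which*

$$
\hat J-J\ge\frac{2r_{\max}\gamma\epsilon}{3(1-\gamma)}.
$$

### 5.3 PERFORMANCE GUARANTEE IN THE GAUSSIAN META-POLICY CASE

Suppose that, at each history $h$, the two policies are Gaussian with the same covariance. They may be passed through a common bijection such as $\tanh$. Let $d(h)$ be the Mahalanobis distance between their means, and suppose $0<\sigma:=\sup_hd(h)<\infty$. Then $\epsilon_\pi=2\Phi(\sigma/2)-1$, where $\Phi$ is the standard normal distribution function. Recall that $H=1/(1-\gamma)$.

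**Corollary 2.** *(a) Let $c=1$, $0<H\epsilon_m\le1/4$ and $\sigma^2H\ell\le1$, where $\ell=\log(1/(H\epsilon_m))$. Up to a universal constant, the discrepancy of Algorithm 1 is at most*

$$
r_{\max}\,\gamma\,\epsilon_\pi H^{3/2}\big(\gamma^k+H\epsilon_m\sqrt\ell\big).\tag{4}
$$

*If $d\equiv\sigma$, no scheme with budget 1 and depth $k$ guarantees a smaller order.*

*(b) Let $\zeta>0$ solve $\zeta(\zeta+1)\sigma^2=2\log(1/\gamma)$. For every $c\ge1$, every $k$ and every meta-model, Algorithm 1 satisfies*

$$
|J-\hat J|\le2r_{\max}W\le\frac{2r_{\max}}{1-\gamma}\cdot\frac{c^{-\zeta}}{2\zeta+1}.\tag{5}
$$

*If $d\equiv\sigma$, no scheme with budget $c$ guarantees less than $\gamma$ times the right-hand side, even for meta-models with $\epsilon_m\le1/c$.*

For example, take $\gamma=0.99$ and $\sigma=0.05$, so that $\epsilon_\pi\approx0.02$. The bound (1) exceeds $780\,r_{\max}$, whereas the trivial bound is $200\,r_{\max}$. The bound (5) is below $35\,r_{\max}$ for $c=1$ and below $0.15\,r_{\max}$ for $c=10$.

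## 6 META-POLICY OPTIMIZATION WITH RESIDUAL META-ROLLOUTS

**Generating rollouts:** If episodes end at time $T$, regard the two policies as equal from then on. Then $g_T=w_T$, and the recursion $1-g_t=\rho_t(1-g_{t+1})$ takes one backward pass. If each episode was collected by one of several stored meta-policies, $M$ is the corresponding mixture of their likelihoods.

**Evaluating the discrepancy:** For any $y\ge0$, we have $(\Pi-cM)_+\le yM+(\Pi-(c+y)M)_+$. It follows that

$$
G_t(\eta)\le y\eta+1-\mathbb E_\mu\min\{L(x_t),c+y\},\qquad\text{and also}\qquad U_t=1-\mathbb E_\mu\min\{L(x_t),c\}.
$$

These are expectations of bounded functions of logged episodes. Unlike $\epsilon_\pi$, they involve no maximum over histories.

**Improving the meta-policy:** The abstract algorithm of Hiraoka et al. maximizes the rollout return minus the discrepancy. Suppose $\pi^+$ maximizes $\hat J(\pi)-C(\pi)$ over a class containing $\mu$. Applying (3) twice, and using $C(\mu)=0$, gives

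$$
J(\pi^+)\ \ge\ \sup_\pi\{J(\pi)-2C(\pi)\}\ \ge\ J(\mu).
$$

In the Gaussian case with $c>1$, (5) vanishes faster than every power of $\sigma$ as $\sigma\to0$. The improvement is therefore strict whenever the class contains policies with $\sigma\to0$ whose true gain over $\mu$ is at least a positive constant times $\sigma$. This holds for every meta-model.

## 7 CONCLUSION

We determined the best return guarantee that a rollout scheme can obtain from an inaccurate meta-model, a depth limit and a finite budget of real episodes. One branching rule attains it within a factor of 15 on every instance, and exactly when $c\ge1/\epsilon_m$.

Like the theorem it improves, our guarantee concerns the expected return on generated data. It does not cover the approximation error of a critic trained on that data, and we have not run experiments. The exact constant for $c<1/\epsilon_m$ remains open.

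## REFERENCES

- A. H. Ariq and H. Ahmad. World models need not be right to rank policies right: Relative bounds and audit limits. arXiv:2611.01139, 2026.
- A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.
- J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. JRSS B, 2022.
- T.-H. Fan and P. J. Ramadge. A contraction approach to model-based reinforcement learning. AISTATS, 2021.
- B. Frauenknecht et al. Trust the model where it trusts itself. arXiv:2405.19014, 2024.
- L. P. Fröhlich, M. Lefarov, M. N. Zeilinger and F. Berkenkamp. On-policy model errors in reinforcement learning. ICLR, 2022.
- T. Hiraoka, T. Imagawa, V. Tangkaratt, T. Osa, T. Onishi and Y. Tsuruoka. Meta-model-based meta-policy optimization. ACML, 2021. arXiv:2006.02608.
- M. Janner, J. Fu, M. Zhang and S. Levine. When to trust your model: Model-based policy optimization. NeurIPS, 2019.
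- N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.
- H. Lai, J. Shen, W. Zhang and Y. Yu. Bidirectional model-based policy optimization. ICML, 2020.
- Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
- Y. Lin, J. Sheng, Q. Cai and F. Zhou. SpecTr-GBV: Multi-draft block verification accelerating speculative decoding. arXiv:2604.25925, 2026.
- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- Y. Luo et al. Algorithmic framework for model-based deep reinforcement learning with theoretical guarantees. ICLR, 2019.
- T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. Offline evaluation of online reinforcement learning algorithms. AAAI, 2016.
- D. Silver and J. Veness. Monte-Carlo planning in large POMDPs. NeurIPS, 2010.
- Y. Su, L. Wang, M. Santacatterina and T. Joachims. CAB: Continuous adaptive blending for policy evaluation and learning. ICML, 2019.
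- Z. Sun et al. Block verification accelerates speculative decoding. ICLR, 2025.
- F. Völlering. On maximal agreement couplings. arXiv preprint, 2016.
- Y.-X. Wang, A. Agarwal and M. Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. ICML, 2017.

# A APPENDICES

## A.1 WHAT CHANGES RELATIVE TO HIRAOKA ET AL. (2021)?

We keep their POMDP setting, their error $\epsilon_m$ and their limit of $k$ model steps per sample. We change where a rollout branches and which actions it takes afterwards. Their proof passes through the data distribution with a triangle inequality, so the two errors add. Ours couples the rollout with an exact trajectory of $\pi$ and shows that the meta-model is needed only on the uncovered measure. They give no lower bound.

## A.2 THE LAW OF THE RESIDUAL META-ROLLOUT

We begin with two lemmas about Algorithm 1.

**Lemma 1.** *Algorithm 1 is well defined and reads $c$ episodes in expectation. Moreover,*

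$$
\Pr(\tau\ge t,\ h_t\in dh)=\min\{\Pi(h),cM(h)\}\,\lambda(dh).\tag{6}
$$

*Proof.* Along an episode of $\mu$, we have $\mathbb E[w_{t+1}|h_t]=\bar w_t\le w_t$. Thus $(w_t)$ is a bounded supermartingale, $w_\infty$ exists almost surely, and $\rho_t\in[0,1]$. Hence $g_t\in[0,1]$ is well defined and nonincreasing in $t$.

Fix $t$. For $T\ge t$, put $Y_T=(1-w_T)\prod_{s=t}^{T-1}\rho_s$. The identity $(1-\bar w_T)\rho_T=1-w_T$, which also holds when $\bar w_T=1$, shows that $(Y_T)$ is a bounded martingale. It starts at $1-w_t$ and converges to $1-g_t$. Therefore $\mathbb E[g_t|h_t]=w_t$.

Since $w_0=1/c$, each episode is accepted with probability $1/c$. The number of episodes read is geometric with mean $c$. For the accepted episode, $\{\tau\ge t\}=\{V\le g_t\}$. The left-hand side of (6) is therefore $c\,w_tM\lambda=\min\{\Pi,cM\}\lambda$. ∎

Define the **ideal trajectory** $(x_t^*)$ by keeping $h_\tau$ and continuing forever with $\pi_{\rm res}$ and the true kernel $p$. It is used only in the analysis.

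**Lemma 2.** *For every $t$,*

$$
\Pr(\tau\le t,\ x_t^*\in dx)=u_t(dx).\tag{7}
$$

*Consequently, $\Pr(\tau\le t)=U_t$ and $x_t^*\sim P_t^\pi$.*

*Proof.* Apply (6) at time $t+1$ and integrate out $o_{t+1}$. This gives

$$
\Pr(\tau>t,\ x_t^*\in dx)=\min\{\Pi(x),cM(x)\}\,\lambda(dx).\tag{8}
$$

We prove (7) by induction. First,

$$
\Pr(\tau<t,\ h_t^*\in dh)=(\Pi(h)-cM(h))_+\,\lambda(dh).
$$

For $t=0$, both sides vanish because $c\ge1$. For $t>0$, this follows from (7) at time $t-1$ and one transition of $p$. Adding (6) shows that $h_t^*$ has law $\Pi\lambda$. Subtracting the marginal of (8) gives

$$
\Pr(\tau\le t,\ h_t^*\in dh)=\Big(\Pi(h)-\int\min\{\Pi(h)\pi(a|h),\,cM(h)\mu(a|h)\}\,\nu(da)\Big)\lambda(dh)=Z(h)\lambda(dh).
$$

On $\{\tau\le t\}$ the action is drawn from (2), which proves (7). Adding (7) and (8) gives $x_t^*\sim P_t^\pi$. ∎

## A.3 PROOFS OF THE PERFORMANCE GUARANTEE

**PROOF OF THEOREM 1:**

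*Coupling.* Let $\kappa(x,o)\in[0,1]$ be a jointly measurable density of the overlap $p(\cdot|x)\wedge q(\cdot|x)$ with respect to $p(\cdot|x)$. Then

$$
\int(1-\kappa(x,o))\,p(do|x)=\delta(x).
$$

Given the ideal trajectory and $\tau$, **mark** each transition $i\ge0$ independently with probability $1-\kappa(x_i^*,o_{i+1}^*)$. Transitions before $\tau$ may be marked too. Let $F$ be the first marked index $i\ge\tau$, with $F=\infty$ if there is none.

Construct a second trajectory that copies the ideal one through $x_F^*$. It draws its next observation from $(q-p\wedge q)/\delta$ at $x_F^*$, and then continues independently with $\pi_{\rm res}$ and $q$.

At any step $i\ge\tau$ with $F\ge i$, the unmarked case contributes $p\wedge q$ to the conditional law of its next observation. The marked case contributes $q-p\wedge q$. The conditional law is therefore $q$, and we may use this trajectory in line 5 of Algorithm 1. Under this coupling,

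$$
\{\hat x_t\ne x_t^*\}\ \subseteq\ \{\tau<t-k\}\cup\{F<t\}\ \subseteq\ \{\tau<t\}.\tag{9}
$$

By Lemma 2,

$$
|J-\hat J|\le2r_{\max}\sum_t\gamma^t\Pr(\hat x_t\ne x_t^*),
$$

and

$$
\sum_t\gamma^t\Pr(\tau<t)=W,\qquad \sum_t\gamma^t\Pr(\tau<t-k)=\gamma^kW.
$$

By (9), it remains to prove that

$$
Q:=\sum_t\gamma^t\Pr(F<t)=\frac{\mathbb E\gamma^{F+1}}{1-\gamma}\le K.
$$

*The bound $K_n$.* Fix $s\ge0$ and let $I=\{i\ge0:s-n<i\le s\}$. Define

$$
f_s(x_s)=\int\Big(1-\prod_{i\in I}\kappa(x_i,o_{i+1})\Big)\,p(do_{s+1}|x_s)\ \in[0,1],
$$

where each $x_i$ is the corresponding prefix of $x_s$.

If $F\in I$, then $\tau\le s$ and some transition in $I$ is marked. On $\{\tau\le s\}$, the observation $o_{s+1}^*$ is a fresh draw from $p(\cdot|x^*_s)$. Hence (7) gives

$$
\Pr(F\in I)\le\int f_s\,du_s.
$$

Because we marked transitions on both sides of $\tau$, the function $f_s$ depends on the path alone. Its mean under the data distribution satisfies

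$$
\int f_s\,dP_s^\mu\le\sum_{i\in I}\mathbb E_\mu[1-\kappa(x_i,o_{i+1})]=\sum_{i\in I}\int\delta\,dP_i^\mu\le n\epsilon_m.
$$

Thus $\Pr(s-n<F\le s)\le G_s(n\epsilon_m)$. Multiplying by $\gamma^{s+1}$ and summing gives

$$
(1-\gamma^n)Q=\mathbb E\sum_{s=F}^{F+n-1}\gamma^{s+1}\le\sum_s\gamma^{s+1}G_s(n\epsilon_m),
$$

which is $Q\le K_n$.

*The bound $K_{\sup}$.* From time $\tau$ onwards, each transition is marked with conditional probability at most $\bar\epsilon_m$. Hence

$$
Q\le\mathbb E\gamma^\tau\sum_{j\ge1}\gamma^j\big(1-(1-\bar\epsilon_m)^j\big)=\frac{\mathbb E\gamma^{\tau+1}}{1-\gamma}\cdot\frac{\bar\epsilon_m}{1-\gamma+\gamma\bar\epsilon_m}.
$$

The first factor on the right equals $W$. ∎

**PROOF OF COROLLARY 1:**

Since $c\ge1$, we have $\min\{\Pi,cM\}(x_t)\ge\prod_{i\le t}\min\{\pi(a_i|h_i),\mu(a_i|h_i)\}$. Integrating backwards in time gives $1-U_t\ge(1-\epsilon_\pi)^{t+1}$. Summing gives the bound on $W$.

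Using $2\gamma\le1+\gamma^2$, we obtain

$$
C\le\frac{2r_{\max}\gamma\epsilon_\pi}{(1-\gamma)^2}\le\frac{C_{\rm old}}2.
$$

The last claim follows from the definition of $K_{\sup}$ and from $(1-\gamma)W/\gamma\le\epsilon_\pi/(1-\gamma+\gamma\epsilon_\pi)$. ∎

## A.4 PROOFS OF THE LOWER BOUNDS

We use labels that a scheme can reproduce only after seeing them in a real episode. Fix a window length $n$ and a sequence of **secrets** $\xi=(\xi_0,\xi_1,\dots)$ in $[0,1]$.

A **disclosure rule** selects, at each transition $i$, a random set

$$
D_i\subseteq\{s\ge0:s\le i<s+n\}.
$$

The set is drawn with fresh randomness, and its law depends only on the unlabelled $x_i$. The label of $o_{i+1}$ is the list $((s,\xi_s))_{s\in D_i}$, and $o_0$ has an empty label. This defines a labelled copy $p^\xi$.

Let $q$ follow $p$ and always emit an empty label. This meta-model does not depend on $\xi$, and its error is

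$$
\delta(x_i)=\Pr(D_i\ne\emptyset\mid x_i).\tag{10}
$$

Let $b_s^\pi$ and $b_s^\mu$ be the probabilities that an episode of $\pi$, respectively of $\mu$, discloses secret $s$.

**Lemma 3.** *Let $\mathcal T$ be a set of times, and choose $0\le s(t)\le t-n$ for each $t\in\mathcal T$. For every scheme with budget $c$, there are $\xi$ and a reward bounded by $r_{\max}$ such that, in $p^\xi$,*

$$
\hat J-J\ge2r_{\max}\sum_{t\in\mathcal T}\gamma^t\big(b^\pi_{s(t)}-c\,b^\mu_{s(t)}\big).
$$

*Proof.* Draw the secrets independently and uniformly. They are independent of the unlabelled episodes, the disclosure sets and the scheme's randomness. Fix $t\in\mathcal T$, put $s=s(t)$, and let $N$ be the number of episodes read.

The event $\{N\ge j\}$ is independent of whether episode $j$ discloses secret $s$. Therefore

$$
\Pr(\text{some episode read discloses secret }s)\le\sum_{j\ge1}\Pr(N\ge j)\,b_s^\mu\le c\,b_s^\mu.\tag{11}
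$$

Run the scheme a second time with the same randomness and episodes, but with the pair $(s,\xi_s)$ deleted from all labels. This is a run in another labelled copy, so it terminates. It is independent of $\xi_s$. Its time-$t$ output contains finitely many label values, so it contains $\xi_s$ with probability zero.

The two runs agree outside the event in (11). Hence $\hat x_t$ contains $(s,\xi_s)$ with probability at most $c\,b_s^\mu$. A real trajectory of $\pi$ contains this pair by time $t\ge s+n$ with probability $b_s^\pi$.

Set $r(x_t)=-r_{\max}$ if $t\in\mathcal T$ and $x_t$ contains $(s(t),\xi_{s(t)})$. Set $r(x_t)=r_{\max}$ otherwise. The claimed inequality then holds on average over $\xi$, and hence for some $\xi$. ∎

For $n=\lfloor H\rfloor$, we have $1-1/n\le\gamma<n/(n+1)$. This implies

$$
\gamma^{n-1}\ge n(1-\gamma)\gamma^{n-1}\ge\frac1e,\qquad1-\gamma^n\ge\frac12,\qquad\frac{1-\gamma^n}{n(1-\gamma)}\ge1-\frac1e.\tag{12}
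$$

For the first statement, $n(1-y)y^{n-1}$ decreases on $[1-1/n,1]$ and equals $(n/(n+1))^n\ge1/e$ at $y=n/(n+1)$. The second follows from $(n/(n+1))^n\le1/2$. The third follows from $\gamma^n\le e^{-n(1-\gamma)}$, the inequality $n(1-\gamma)\le1$, and concavity of $1-e^{-y}$.

**PROOF OF THEOREM 2:**

Let $A_s=\{x_s:\Pi(x_s)>cM(x_s)\}$, so that $P_s^\pi(A_s)-cP_s^\mu(A_s)=U_s$.

*The depth term.* Suppose $k<\infty$. Use empty labels and an exact meta-model. For $t>k$, set $r(x_t)=-r_{\max}$ if the prefix $x_{t-k-1}$ lies in $A_{t-k-1}$. Set $r=r_{\max}$ in all other cases.

A scheme of depth $k$ must have read this prefix of its output. The argument for (11) shows that its reward at time $t$ is negative with probability at most $cP^\mu_{t-k-1}(A_{t-k-1})$. Thus

$$
\hat J-J\ge2r_{\max}\sum_{t>k}\gamma^tU_{t-k-1}=2r_{\max}\gamma^kW.\tag{13}
$$

For $k=\infty$, the zero reward gives (13).

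*Part (a).* Let $f_s$ attain $G_s(n\epsilon)$ and vanish outside $A_s$. Fix an offset $j\in\{0,\dots,n-1\}$, and call $s\ge0$ an **anchor** if $s\equiv j\pmod n$.

For each anchor $s$ and each $i\in[s,s+n)$, let $D_i=\{s\}$ with probability $f_s(x_s)/n$. In all other cases, let $D_i$ be empty. The windows are disjoint, so (10) gives

$$
\epsilon_m\le\sup_s\frac1n\int f_s\,dP_s^\mu\le\epsilon.
$$

Given $x_s$, secret $s$ is disclosed with probability $\psi(f_s(x_s))$ under either policy, where $\psi(y)=1-(1-y/n)^n$. By concavity, $\psi(y)\ge\psi(1)y\ge(1-1/e)y$ on $[0,1]$. Since $f_s$ vanishes outside $A_s$,

$$
b_s^\pi-c\,b_s^\mu=\int\psi(f_s)\,du_s\ge(1-1/e)\,G_s(n\epsilon).
$$

Apply Lemma 3 with $s(t)=s$ for each anchor $s$ and each $t\in[s+n,s+2n)$. We obtain

$$
\frac{\hat J-J}{2r_{\max}}\ge(1-1/e)\,\gamma^{n-1}\,\frac{1-\gamma^n}{1-\gamma}\sum_{s\equiv j}\gamma^{s+1}G_s(n\epsilon).
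$$

For some offset $j$, the last sum is at least $(1-\gamma^n)K_n/n$. By (12),

$$
\frac{\hat J-J}{2r_{\max}}\ge\frac{(1-1/e)^2}{2e}K_n\ge\frac{K_n}{14}.\tag{14}
$$

Choose whichever of the instances in (13) and (14) gives the larger bound. The inequality $\max\{\gamma^kW,K_n/14\}\ge(\gamma^kW+K_n)/15$ proves (a).

*Part (b).* Use window length 1. Let $D_s=\{s\}$ if $x_s\in A_s$, and let $D_s$ be empty otherwise. Since $cP_s^\mu(A_s)\le P_s^\pi(A_s)\le1$, equation (10) gives $\epsilon_m\le1/c\le\epsilon$.

Lemma 3 with $s(t)=t-1$ gives $\hat J-J\ge2r_{\max}W\ge C$. Applying this to Algorithm 1 and using Theorem 1 shows that $C=2r_{\max}W$.

*Part (c).* Use window length $n=\lfloor H\rfloor$. At transition $i$, with probability $\epsilon$, let

$$
D_i=\{s\ge0:\ s\le i<s+n,\ x_s\in A_s\}.
$$

Otherwise let $D_i$ be empty. Then $\bar\epsilon_m\le\epsilon$. With $\beta=1-\epsilon$, we have $b_s^\pi-c\,b_s^\mu=(1-\beta^n)U_s$. Lemma 3 with $s(t)=t-n$ gives

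$$
\hat J-J\ge2r_{\max}\gamma^{n-1}(1-\beta^n)W.
$$

Let $T$ be geometric on $\{1,2,\dots\}$ with mean $H$. Concavity of $y\mapsto1-\beta^y$ and (12) give

$$
\frac{\epsilon}{1-\gamma+\gamma\epsilon}=\mathbb E(1-\beta^T)\le1-\beta^H\le\frac Hn(1-\beta^n)\le e\,\gamma^{n-1}(1-\beta^n).
$$

Hence $\hat J-J\ge2r_{\max}K_{\sup}/e$. Combining this with (13) as in part (a) proves (c). ∎

**PROOF OF PROPOSITION 1:**

Choose $m\ge2N$ such that $\epsilon m$ is an integer. Let $S,S_1,\dots,S_m$ be independent uniformly random subsets of $[m]=\{1,\dots,m\}$, each of size $(1-\epsilon)m$.

The first action is uniform on $[m]$ under $\pi$ and uniform on $S$ under $\mu$. The next observation is uniform on $[m]$ under $q$ and uniform on $S_{a_0}$ under $p$. All other actions and observations are constant. Thus $\epsilon_\pi=\bar\epsilon_m=\epsilon$.

We may assume that the scheme reads exactly $N$ episodes. Given these episodes, $S$ is uniform among the sets of its size that contain the logged first actions. An unlogged action therefore lies outside $S$ with conditional probability at most $\epsilon m/(m-N)\le2\epsilon$. For an unlogged action $a$, the set $S_a$ remains uniform.

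Fix $t\ge1$. Let $\hat a_0$ and $\hat o_1$ be the corresponding entries of $\hat x_t$, and let $y$ be the probability that $\hat a_0$ is unlogged. Then

$$
\Pr(\hat a_0\notin S)\le2\epsilon y,\qquad\Pr(\hat o_1\notin S_{\hat a_0})\ge\epsilon y.
$$

Use reward zero at time 0. At every later time, use

$$
r=\frac{r_{\max}}3\big(-1-2\cdot\mathbf 1\{a_0\notin S\}+4\cdot\mathbf 1\{o_1\notin S_{a_0}\}\big).
$$

The true mean reward is $-r_{\max}(1+2\epsilon)/3$. Averaged over the sets, the scheme's mean reward is at least $-r_{\max}/3$. Sum over $t\ge1$ with weights $\gamma^t$, and choose sets for which $\hat J-J$ is at least its average. ∎

## A.5 THE DERIVATION OF THE GAUSSIAN RATES

The next lemma is a form of Gaussian composition (Dong et al., 2022). We include a short proof. Put $v_t=\sigma\sqrt{t+1}$, and let $\varphi$ be the standard normal density.

**Lemma 4.** *In the setting of Section 5.3, for $\eta\in[0,1]$,*

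$$
G_t(\eta)\le\max_{0\le b\le\eta}\big\{\Phi(\Phi^{-1}(b)+v_t)-cb\big\}.
$$

*Also, $U_t\le\mathbb E(1-ce^{-X})_+$ with $X\sim\mathcal N(v_t^2/2,v_t^2)$. Both bounds are equalities if $d\equiv\sigma$.*

*Proof.* Append to each action an independent Gaussian coordinate of unit variance, which the environment and later decisions ignore. Give it mean $0$ under $\mu$ and mean $\sqrt{\sigma^2-d(h)^2}$ under $\pi$.

Given the past, each increment of the log-likelihood ratio is now $\mathcal N(-\sigma^2/2,\sigma^2)$ under $\mu$ and $\mathcal N(\sigma^2/2,\sigma^2)$ under $\pi$. The total at time $t$ is therefore $\mathcal N(\mp v_t^2/2,v_t^2)$. By the Neyman–Pearson lemma, the largest $\pi$-mean of a $[0,1]$-valued function with $\mu$-mean $b$ is $\Phi(\Phi^{-1}(b)+v_t)$.

The quantity $G_t(\eta)$ is the maximum of $\mathbb E_\pi f-c\,\mathbb E_\mu f$ over such functions with $\mathbb E_\mu f\le\eta$, and $U_t=G_t(1)$. The extra coordinates can only increase this maximum, and they carry no information if $d\equiv\sigma$. In the enlarged process, the unconstrained maximum is $\mathbb E_\pi(1-c/L)_+$. ∎

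**PROOF OF COROLLARY 2:**

*Part (a).* All implied constants are universal. Put $n=\lfloor H\rfloor$, $\eta=n\epsilon_m\in[H\epsilon_m/2,H\epsilon_m]$ and $z=-\Phi^{-1}(\eta)$. Since $\eta\le1/4$, we have $z\ge2/3$. The standard Gaussian tail bounds

$$
\frac{z\varphi(z)}{1+z^2}\le\eta\le\min\Big\{\frac{\varphi(z)}z,\ \frac12e^{-z^2/2}\Big\}
$$

give $z\le\sqrt{2\ell}$ and $\varphi(z)\asymp H\epsilon_m\sqrt\ell$. Also $\sigma^2H\le1$, so $\sigma\asymp\epsilon_\pi$.

For $y\ge z$ and $x\ge0$, log-concavity gives $\varphi(y-x)\le\varphi(z)e^{zx}$. Lemma 4 with $c=1$ then yields

$$
G_t(\eta)\le\sup_{y\ge z}\int_0^{v_t}\varphi(y-x)\,dx\le v_t\varphi(z)e^{zv_t},\qquad U_t\le2\Phi(v_t/2)-1\le v_t.
$$

Moreover, $zv_t\le\sqrt{2(t+1)/H}\le1+(t+1)/(2H)$ and $\gamma^t\le e^{-t/H}$. Using (12) and $\sum_t\sqrt{t+1}\,e^{-t/(2H)}\lesssim H^{3/2}$, we obtain

$$
K_n\lesssim\gamma\sigma\varphi(z)H^{3/2},\qquad W\lesssim\gamma\sigma H^{3/2}.\tag{15}
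$$

Theorem 1 now gives (4).

Suppose $d\equiv\sigma$. For $t<n$, we have $v_t\le1\le2z$ and $\gamma^t\ge1/e$. Lemma 4 gives

$$
G_t(\eta)\ge\int_0^{v_t}\varphi(z-x)\,dx\ge v_t\varphi(z),\qquad U_t\ge v_t\varphi(1/2).
$$

Summing over $t<n$ reverses both inequalities in (15). In particular $K_n\lesssim W$, so $C$ has the order (4). Theorem 2(a) gives the lower bound.

*Part (b).* Let $X_s=\sigma B_s+\sigma^2s/2$, where $B$ is a standard Brownian motion. Put $\mathcal U(s)=\mathbb E(1-ce^{-X_s})_+$. Since $e^{-X_s}$ is a martingale and $y\mapsto(1-cy)_+$ is convex, $\mathcal U$ is nondecreasing. By Lemma 4, $U_t\le\mathcal U(t+1)$, with equality if $d\equiv\sigma$.

Let $T$ be an independent exponential time with rate $\log(1/\gamma)=\zeta(\zeta+1)\sigma^2/2$. For $y$ near zero,

$$
\mathbb Ee^{yX_T}=\frac{\zeta(\zeta+1)}{\zeta(\zeta+1)-y(y+1)}=\frac{\zeta}{\zeta-y}\cdot\frac{\zeta+1}{\zeta+1+y}.
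$$

Thus $X_T$ is distributed as the difference of independent exponential variables with rates $\zeta$ and $\zeta+1$. Its density at $x>0$ is $\zeta(\zeta+1)e^{-\zeta x}/(2\zeta+1)$. It follows that

$$
\mathbb E\,\mathcal U(T)=\frac{\zeta(\zeta+1)}{2\zeta+1}\int_{\log c}^\infty(1-ce^{-x})e^{-\zeta x}\,dx=\frac{c^{-\zeta}}{2\zeta+1}.
$$

Since $\Pr(t\le T<t+1)=(1-\gamma)\gamma^t$, monotonicity of $\mathcal U$ gives

$$
\gamma\,\mathbb E\,\mathcal U(T)\ \le\ (1-\gamma)\sum_{t\ge0}\gamma^{t+1}\mathcal U(t+1)\ \le\ \mathbb E\,\mathcal U(T).
$$

The right inequality and Theorem 1 prove (5). The left inequality and Theorem 2(b), applied with $\epsilon=1/c$, prove the lower bound. ∎
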